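# Convex large sets and log-Sobolev bounds of optimal order for log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi$ be a log-concave probability density on $\mathbf R^d$ with covariance eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$. Let $0<\epsilon\le1/4$ and $\tau=\max_k\sigma_k^2\log(k/\epsilon)$. We show that there is a convex set $K$, of mass at least $1-\epsilon$, such that $\pi$ conditioned on $K$ has log-Sobolev constant $O(\tau)$. For isotropic $\pi$ and fixed $\epsilon$ this is $O(\log d)$, whereas the known bounds in terms of the diameter give $O(\sqrt d)$. For $\epsilon\le1/100$, the order $\tau$ is best possible for every covariance spectrum. We deduce a log-Sobolev inequality for $\pi$ itself, weighted by a norm. If the density is positive and $C^2$, we obtain a diffusion which has stationary distribution exactly $\pi$, agrees with the Langevin diffusion inside $K$, and converges from every starting point in time $O(\tau\log(d/\epsilon))$. The proofs use two theorems from recent preprints: a third moment bound, and the log-Sobolev inequality for subgaussian log-concave measures.

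**Keywords.** Langevin diffusion, rates of convergence, minorization condition, log-concave distribution, logarithmic Sobolev inequality, stochastic localization.

**AMS Subject Classification.** 60J60, 60E15, 52A23.

## 1. Introduction.

This paper is about the convergence of diffusions to a log-concave distribution $\pi$ in high dimensions, and about how much of the state space is responsible when that convergence is slow.

Roberts and Rosenthal (1996) bounded the convergence of Langevin diffusions by combining a minorization condition on a well-chosen set with a drift condition outside it. In their examples the minorization constant is about $3\cdot10^{-5}$ in one dimension and $4\cdot10^{-9}$ in two. The difficulties of drift and minorization in high dimensions are examined by Qin and Hobert (2021). Yang and Rosenthal (2023) overcome them in some examples by working inside a *large set*, which carries nearly all the mass but omits the badly behaved states. This raises a general question. Does every log-concave target have a large set on which convergence is uniformly fast, and how fast can it be?

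We measure uniform speed by the log-Sobolev constant, which governs the decay of relative entropy from all initial distributions. Suppose for the moment that $\pi$ is isotropic. Its Poincaré constant is bounded, by the recent proof of the Kannan–Lovász–Simonovits conjecture (Bizeul, Klartag and Lehec, 2026). Its log-Sobolev constant, however, may be infinite. If the support has diameter $\Delta$, the log-Sobolev constant is $O(\Delta^2)$ (Bobkov, 1999) and in fact $O(\Delta)$, which is sharp (Lee and Vempala, 2024; see also Kook and Vempala, 2025). A set carrying most of the mass has diameter at least of order $\sqrt d$, so these bounds cannot give less than $\sqrt d$.

We show that a suitable *convex* large set always has log-Sobolev constant $O(\log d)$. In particular, every isotropic convex body contains a convex body with 99% of its volume and log-Sobolev constant $O(\log d)$. For general covariance we find the exact order of the worst case, which depends on the covariance spectrum and not otherwise on the dimension. We also show that, for each individual target, conditioning on a convex set is as good as any other approximation in total variation, up to universal constants.

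No bias need be introduced. If the Langevin diffusion is speeded up outside the large set, by the square of the associated norm, then $\pi$ remains stationary and the average speed hardly changes. In the isotropic case the whole of $\mathbf R^d$ then becomes a small set at time $O(\log^2d)$. Speeding up a diffusion in the tails is an established idea (Roberts and Stramer, 2002), as are weighted log-Sobolev inequalities (e.g. Cattiaux, Guillin and Wu, 2011). A matrix-weighted inequality for log-concave measures follows from the curvature bound of Kolesnikov (2014). What is new here is that the weight comes from a norm and has optimal size.

The results are stated in Section 2. In Section 3 we use the stochastic localization of Eldan (2013) to remove a small part of $\pi$, leaving a measure with Gaussian tails. For isotropic measures this step is close to Eldan and Lehec (2014). The general case needs a covariance estimate which does not involve the dimension, and its proof borrows from Guan (2024) the use of a time-dependent function of the eigenvalues.

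The measure obtained in this way need not be log-concave. In Section 4 a variational argument replaces it by the restriction of $\pi$ to a convex set, and controls all dilates of that set at once. We can then apply the theorem of OpenAI (2026), conjectured by Bizeul (2023), that subgaussian log-concave measures satisfy a log-Sobolev inequality. Lower bounds and examples are in Section 5.

We prove that the large set exists, but we do not give an efficient method for finding it.

## 2. Bounds involving the covariance spectrum.

Throughout, $\pi$ is a probability measure on $\mathbf R^d$ with a log-concave density and mean zero. Its covariance matrix $\Sigma$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2>0$. We fix $0<\epsilon\le1/4$ and set

$$\tau=\tau(\epsilon)=\max_{1\le k\le d}\ \sigma_k^2\log(k/\epsilon),\qquad D=1+\frac{4\,\mathrm{tr}\,\Sigma}{\epsilon\,\tau}. \tag{1}$$

Note that $\sigma_1^2\le\tau$, so $D\le5d/\epsilon$. The letters $C,c$ denote positive universal constants, which may change from line to line.

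We write $\|\mu-\nu\|=\sup_S|\mu(S)-\nu(S)|$ for total variation distance, $H(\mu|\pi)$ for relative entropy, and $\mathrm{Ent}_\mu(g)=\mu(g\log g)-\mu(g)\log\mu(g)$. A probability measure $\mu$ with a density satisfies $\mathrm{LS}(\Lambda)$ if

$$\mathrm{Ent}_\mu(f^2)\le\Lambda\int|\nabla f|^2\,d\mu$$

for all bounded Lipschitz $f$. If $K=-K$ is a convex body, $\|\cdot\|_K$ denotes the norm with unit ball $K$.

We state all the main results first. They are proved in Sections 3 to 5.

**Theorem 1.** *There is a convex body $K=-K$, with $\pi(K)\ge1-\epsilon$, having the following properties.*

*(a) For every $\lambda\ge1$, the conditional distribution $\pi(\,\cdot\,|\,\lambda K)$ satisfies $\mathrm{LS}(C\lambda\tau)$.*

*(b) Set $w(x)=\max(1,\|x\|_K)$. Then $\pi(w^2)\le1+11\epsilon$, and for all bounded Lipschitz $f$,*

$$\mathrm{Ent}_\pi(f^2)\le C\tau\int w\,|\nabla f|^2\,d\pi. \tag{2}$$

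Now suppose that $\pi$ has density $e^{-U}$, where $U:\mathbf R^d\to\mathbf R$ is convex and $C^2$. With $w$ as in Theorem 1, consider

$$dX_t=w(X_t)\,dB_t+\tfrac12\big(\nabla(w^2)-w^2\nabla U\big)(X_t)\,dt. \tag{3}$$

This diffusion is reversible with respect to $\pi$. In the interior of $K$ it is the Langevin diffusion $dX_t=dB_t-\frac12\nabla U(X_t)\,dt$, and its mean speed in stationarity is $\pi(w^2)\le1+11\epsilon$. Let $P^t(x,\cdot)$ be its transition probabilities.

**Theorem 2.** *Suppose that $U:\mathbf R^d\to\mathbf R$ is convex and $C^2$. The set $K$ of Theorem 1 can be chosen so that the diffusion (3) satisfies $H(\mu P^t|\pi)\le e^{-ct/\tau}H(\mu|\pi)$ for every initial distribution $\mu$, and*

$$P^t(x,\cdot)\ \ge\ \big(1-C\sqrt D\,e^{-ct/\tau}\big)\,\pi(\cdot),\qquad x\in\mathbf R^d,\ t>0. \tag{4}$$

*In particular $\sup_x\|P^t(x,\cdot)-\pi\|\le C\sqrt D\,e^{-ct/\tau}$, and $\mathbf R^d$ is a small set with minorization constant $1/2$ at all times $t\ge C\tau\log(2D)$.*

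For a particular target, such as a Gaussian, the value (1) may be pessimistic. The next result shows that convex sets adapt to this.

**Theorem 3.** *Suppose that some probability density $\mu$, not necessarily log-concave, satisfies $\mathrm{LS}(\Lambda)$ and $\|\mu-\pi\|\le\epsilon/4$. Then Theorems 1 and 2 hold with $\tau$ replaced throughout by $25\Lambda$.*

In terms of the covariance alone, (1) cannot be improved.

**Theorem 4.** *Given any $\sigma_1\ge\dots\ge\sigma_d>0$, let $\pi$ be the law of $(\sigma_k(\xi_k-1))_{k\le d}$, where the $\xi_k$ are independent standard exponential variables.*

*(a) If $\epsilon\le1/100$, and $\mu$ satisfies $\mathrm{LS}(\Lambda)$ and $\|\mu-\pi\|\le\epsilon$, then $\Lambda\ge\tau(\epsilon)/25$.*

*(b) If $a\ge0$ is measurable and $\mathrm{Ent}_\pi(f^2)\le\int a|\nabla f|^2d\pi$ for all bounded Lipschitz $f$, then $\pi(a)\ge\tau(1/4)/6$.*

Thus, taking $\epsilon=1/4$, the weight $C\tau w$ in (2) has optimal mean among all scalar weights, up to a constant factor.

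The proofs of Theorems 1 to 3 rely on the following two recent results.

**(A)** (Letwin, 2026, building on work of Chen and Klartag; in this form, see Bizeul, Klartag and Lehec, 2026, equation (11).) *If $Z$ is a log-concave random vector with mean zero and identity covariance, then for each $i$,*
$$\sum_{j,l}\big(\mathbf E\,Z_iZ_jZ_l\big)^2\le8 .$$

**(B)** (OpenAI, 2026.) *If $\mu$ is a log-concave probability density with mean zero, and $\int e^{(u\cdot x)^2/a^2}d\mu\le2$ for all unit vectors $u$, then $\mathrm{Ent}_\mu(f^2)\le Ca^2\int|\nabla f|^2d\mu$ for all smooth compactly supported $f$.*

We apply (B) only to compactly supported $\mu$, for which it gives $\mathrm{LS}(Ca^2)$ by mollification. Lemmas 5 and 7 and Proposition 6 below do not depend on (B).

We also use some older facts about log-concave probability densities $\mu$.

**(C)** (Borell, 1974.) For convex sets $A,A'$ and $0<\alpha\le1$, we have $\mu(\alpha A+(1-\alpha)A')\ge\mu(A)^\alpha\mu(A')^{1-\alpha}$. If $K=-K$ is convex and $\mu(K)\ge1-\epsilon\ge3/4$, then $\mu((\lambda K)^c)\le\epsilon\,3^{-(\lambda-1)/2}$ for $\lambda\ge1$.

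**(D)** (Lovász and Vempala, 2007.) A real log-concave variable $Z$ with mean zero and variance $s^2$ has density at most $1/s$, and $\mathbf P(|Z|>r)\le e^{1-r/s}$.

**(E)** (Milman, 2009.) Two log-concave measures at total variation distance at most $1/2$ have Poincaré constants within a universal factor of each other.

**(F)** Suppose that $\mu$ has covariance $A$, and that its density is $e^{-t|x|^2/2}$ times a log-concave function, where $t>0$. Let $h$ be 1-Lipschitz. Then $\mu(e^{z(h-\mu(h))})\le e^{z^2/2t}$ for real $z$ (Bakry, Gentil and Ledoux, 2014, Chapter 5), and $\mathrm{Var}_\mu(h)\le\sqrt{\|A\|_{op}/t}$ (Klartag, 2023).

## 3. Removing the non-Gaussian tails.

We recall the stochastic localization process; see Klartag and Lehec (2024) for the facts in this paragraph. Let $X\sim\pi$, and let $\theta_t=tX+B_t$ for an independent Brownian motion $\{B_t\}$. The conditional law of $X$ given $\{\theta_s\}_{s\le t}$ is

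$$\pi_t(dx)\ \propto\ e^{\theta_t\cdot x-t|x|^2/2}\,\pi(dx).$$

Let $a_t$ and $A_t$ be its mean and covariance, so that $A_0=\Sigma$ and $A_t$ is positive definite. There is a Brownian motion $\{W_t\}$ such that, for $h$ of polynomial growth, $\pi_t(h)$ is a martingale with

$$d\,\pi_t(h)=\mathrm{Cov}_{\pi_t}(h,x)\cdot dW_t. \tag{5}$$

Consequently

$$dA_t=\int(x-a_t)(x-a_t)^T\,\big((x-a_t)\cdot dW_t\big)\,\pi_t(dx)\ -\ A_t^2\,dt. \tag{6}$$

The usual estimates control $\|A_t\|_{op}$ up to a time which decreases with $d$. In the following estimate, each eigenvalue of $\Sigma$ contributes according to its size.

**Lemma 5.** *For every $b>0$,*

$$\mathbf P\Big(\sup_{t\le1/(24b)}\|A_t\|_{op}\ge b/2\Big)\ \le\ e^4\sum_{k=1}^de^{-b/\sigma_k^2}.$$

**Proof.** We may assume $\sigma_1^2<b/2$, since otherwise the right side exceeds 1. Set $t_0=1/(24b)$ and $\beta(t)=b/(1-12bt)$. Then $\beta'=12\beta^2$, and $b\le\beta\le2b$ on $[0,t_0]$. Define

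$$f_t(s)=e^{-\beta(t)/s},\qquad \Psi_t=\mathrm{tr}\,f_t(A_t),\qquad T=\inf\{t:\|A_t\|_{op}\ge b/2\}.$$

We claim that $\Psi$ has non-positive drift on $[0,T\wedge t_0]$.

Fix such a time, and write $f=f_t$ and $\beta=\beta(t)$. Use an orthonormal eigenbasis of $A_t$, with eigenvalues $s_1,\dots,s_d\in(0,\beta/2]$. Write the centred third moments of $\pi_t$ in this basis as $\sqrt{s_is_js_l}\,m_{ijl}$. The array $m$ is symmetric, and (A) gives

$$\sum_{j,l}m_{ijl}^2\le8\quad\text{for each }i. \tag{7}$$

Set $h_i=f(s_i)/s_i$. By (6), Itô's formula, and the formula for the Hessian of a trace function, the drift of $\Psi$ is

$$-\beta'\sum_ih_i\ -\ \sum_is_i^2f'(s_i)\ +\ \frac12\sum_{i,j,l}m_{ijl}^2\;s_l\,s_is_j\frac{f'(s_i)-f'(s_j)}{s_i-s_j}, \tag{8}$$

where the quotient means $f''(s_i)$ if $s_i=s_j$. The second term is non-positive.

For the third term, put $g(v)=f'(1/v)=\beta v^2e^{-\beta v}$. By the mean value theorem there is $v$ between $1/s_i$ and $1/s_j$ with

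$$s_is_j\frac{f'(s_i)-f'(s_j)}{s_i-s_j}=-g'(v)\le(\beta v)^2e^{-\beta v}.$$

Let $s=\max(s_i,s_j,s_l)$. Then $\beta v\ge\beta/s\ge2$, and $z^2e^{-z}$ decreases for $z\ge2$. Hence the coefficient of $m_{ijl}^2$ in the last sum of (8) is at most

$$s\,(\beta/s)^2e^{-\beta/s}\ \le\ \beta^2(h_i+h_j+h_l).$$

By (7) and the symmetry of $m$, the third term of (8) is at most $\frac12\cdot3\cdot8\,\beta^2\sum_ih_i=\beta'\sum_ih_i$. This proves the claim.

Thus $\Psi_{t\wedge T\wedge t_0}$ is a non-negative local supermartingale, and so $\mathbf E\Psi_{T\wedge t_0}\le\Psi_0=\sum_ke^{-b/\sigma_k^2}$. On $\{T\le t_0\}$ the matrix $A_T$ has an eigenvalue $b/2$, whence $\Psi_T\ge e^{-4}$. The result follows from Markov's inequality. ∎

**Proposition 6.** *With $\tau$ as in (1), there is a measure $\nu\le\pi$, of total mass at least $1-\epsilon/4$, such that for every 1-Lipschitz $h$ and every $r>0$,*

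$$\nu\big(h\ge\pi(h)+r\big)\le e^{-r^2/(300\tau)}.$$

**Proof.** Take $b=6\tau$ and $t_0=1/(24b)$. Let $E$ be the event that $\|A_t\|_{op}<b/2$ for all $t\le t_0$. By Lemma 5, and since $\epsilon\le1/4$,

$$\mathbf P(E^c)\le e^4\sum_k(\epsilon/k)^6\le\epsilon/4 .$$

Define $\nu(\cdot)=\mathbf E\big(\mathbf 1_E\,\pi_{t_0}(\cdot)\big)$. It has the required mass, and $\nu\le\mathbf E\pi_{t_0}=\pi$.

Let $M_t=\pi_t(h)-\pi(h)$. By (5), the Cauchy–Schwarz inequality and (F),

$$\frac{d}{dt}\langle M\rangle_t\le\|A_t\|_{op}\,\mathrm{Var}_{\pi_t}(h)\le\|A_t\|_{op}^{3/2}\,t^{-1/2}.$$

On $E$ we therefore have $\langle M\rangle_{t_0}\le2(b/2)^{3/2}t_0^{1/2}\le b$. Since $\exp(zM_t-z^2\langle M\rangle_t/2)$ is a supermartingale, $\mathbf E(\mathbf 1_Ee^{zM_{t_0}})\le e^{bz^2/2}$. Applying the first part of (F) to $\pi_{t_0}$, we get

$$\int e^{z(h-\pi(h))}d\nu\ \le\ e^{z^2/2t_0}\,\mathbf E\big(\mathbf 1_Ee^{zM_{t_0}}\big)\ \le\ e^{25bz^2/2}.$$

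Markov's inequality with $z=r/(25b)$ completes the proof. ∎

## 4. Convex large sets and minorization.

From now on we use only the following property of the number $\tau$.

**Condition (G).** We have $\sigma_1^2\le\tau$, and there is a measure $\nu\le\pi$, of mass at least $1-\epsilon/4$, such that $\nu(|u\cdot x|>r)\le4e^{-r^2/(300\tau)}$ for all unit vectors $u$ and all $r>0$.

By Proposition 6, the value (1) satisfies (G). We cannot apply (B) to $\nu$, which need not be log-concave. Instead we choose a convex set which cannot be improved by cutting off a pair of opposite caps. This forces the $\pi$-mass of the caps to be controlled by $\nu$.

Let $\mathbf B$ be the closed Euclidean unit ball, and set $R=\sqrt{\tau D}$.

**Lemma 7.** *Assume (G). There is a convex body $K=-K$, with $\sqrt\tau\,\mathbf B\subseteq K\subseteq R\,\mathbf B$ and $\pi(K)\ge1-\epsilon$, such that for all $\lambda\ge1$, all unit vectors $u$ and all $r>0$,*

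$$\pi\big(\lambda K\cap\{u\cdot x>r\}\big)\le3\exp\Big(-\frac{r^2}{9600\,\lambda\tau}\Big). \tag{9}$$

**Proof.** Let $\mathcal K$ be the family of closed convex sets $K=-K$ with $\sqrt\tau\,\mathbf B\subseteq K\subseteq R\,\mathbf B$. It is compact in the Hausdorff metric. The functional

$$J(K)=2\nu(K)-\pi(2K)$$

is continuous on $\mathcal K$, because $\nu$ and $\pi$ have densities. Let $K$ maximize it.

By Markov's inequality, $\pi(|x|>R)\le\mathrm{tr}\,\Sigma/R^2\le\epsilon/4$. Hence $\nu(R\,\mathbf B)\ge1-\epsilon/2$, and $J(R\,\mathbf B)\ge1-\epsilon$. Since $\nu\le\pi$ and $K\subseteq2K$, we obtain

$$\pi(K)\ge J(K)\ge1-\epsilon .$$

For $r\ge2\sqrt\tau$, the set $K'=K\cap\{|u\cdot x|\le r/2\}$ belongs to $\mathcal K$. The inequality $J(K')\le J(K)$ gives

$$\pi\big(2K\cap\{|u\cdot x|>r\}\big)\ \le\ 2\nu\big(K\cap\{|u\cdot x|>r/2\}\big)\ \le\ 8e^{-r^2/(1200\tau)}. \tag{10}$$

We now pass from $2K$ to $\lambda K$. Suppose first that $r\ge200\lambda\sqrt\tau$, and let

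$$A=\lambda K\cap\{u\cdot x>r\},\qquad A'=K\cap\{u\cdot x\ge-2\sqrt\tau\}.$$

By Chebyshev's inequality, $\pi(A')\ge1/2$. Since $r/\lambda-2\sqrt\tau\ge r/(2\lambda)$, we have

$$\lambda^{-1}A+(1-\lambda^{-1})A'\ \subseteq\ 2K\cap\{u\cdot x>r/(2\lambda)\}.$$

(This inclusion is the reason for using $2K$ in the definition of $J$.) By (C) and (10),

$$\pi(A)^{1/\lambda}\ \le\ 16\exp\Big(-\frac{r^2}{4800\lambda^2\tau}\Big)\ \le\ \exp\Big(-\frac{r^2}{9600\lambda^2\tau}\Big),$$

which gives (9).

If instead $r<200\lambda\sqrt\tau$, then (D) and $\sigma_1^2\le\tau$ give

$$\pi(u\cdot x>r)\le e^{1-r/\sqrt\tau}\le3e^{-r^2/(200\lambda\tau)},$$

and (9) holds again. ∎

**Proof of Theorem 1.** Take $K$ from Lemma 7. The measure $\pi(\,\cdot\,|\,\lambda K)$ is log-concave, and $\pi(\lambda K)\ge3/4$. By (9), applied to $\pm u$, it gives mass at most $8e^{-r^2/(9600\lambda\tau)}$ to $\{|u\cdot x|>r\}$. Its mean therefore has length at most $C\sqrt{\lambda\tau}$, and after centring it satisfies the hypothesis of (B) with $a^2=C\lambda\tau$. This proves (a).

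For (b), we first note from (C) that

$$\pi(w^2)\le1+\epsilon\int_1^\infty2\lambda\,3^{-(\lambda-1)/2}\,d\lambda\le1+11\epsilon .$$

To prove (2) we combine the inequalities (a) for dyadic $\lambda$. Choose a Lipschitz function $\eta\ge0$ on $\mathbf R$, vanishing outside $(-1,1)$, with $|\eta'|\le2$ and $\sum_{n\in\mathbf Z}\eta(s-n)^2=1$. One arch of a cosine will do. For $n\ge0$ set

$$\chi_n=\eta(\log_2w-n),\qquad S_n=\{2^{n-1}<w<2^{n+1}\},\qquad K_n=2^{n+1}K,$$

and let $\mu_n=\pi(\,\cdot\,|K_n)$. Then $\sum_{n\ge0}\chi_n^2=1$, the function $\chi_n$ vanishes outside $S_n\subseteq K_n$, and each point lies in at most two of the sets $S_n$.

Since $K\supseteq\sqrt\tau\,\mathbf B$, the function $w$ is $\tau^{-1/2}$-Lipschitz. So if $f$ is bounded and Lipschitz and $f_n=\chi_nf$, then almost everywhere

$$|\nabla f_n|\le\chi_n|\nabla f|+\frac{3|f|}{w\sqrt\tau}\,\mathbf 1_{S_n}. \tag{11}$$

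Write $\|\cdot\|_2$ for the norm of $L^2(\pi)$. Since $f_n$ vanishes outside $K_n$,

$$\mathrm{Ent}_\pi(f_n^2)=\pi(K_n)\,\mathrm{Ent}_{\mu_n}(f_n^2)+\|f_n\|_2^2\log\frac1{\pi(K_n)}.$$

Entropy is subadditive, by the formula $\mathrm{Ent}_\pi(g)=\sup\{\pi(gh):\pi(e^h)\le1\}$. As $\pi(K_n)\ge3/4$, it follows that

$$\mathrm{Ent}_\pi(f^2)\ \le\ \sum_{n\ge0}\pi(K_n)\,\mathrm{Ent}_{\mu_n}(f_n^2)\ +\ \|f\|_2^2. \tag{12}$$

By (a), the $n$th term of the sum is at most $C2^n\tau\|\nabla f_n\|_2^2$. We have $2^n\le2w$ on $S_n$, and $w\ge1$, so (11) yields

$$\mathrm{Ent}_\pi(f^2)\le C\tau\int w|\nabla f|^2d\pi+C\|f\|_2^2. \tag{13}$$

It remains to remove the last term. By (a), $\pi(\,\cdot\,|K)$ has Poincaré constant at most $C\tau$. By (E), the same is true of $\pi$. Rothaus' lemma (Bakry, Gentil and Ledoux, 2014, Section 5.1) states that

$$\mathrm{Ent}_\pi(f^2)\le\mathrm{Ent}_\pi\big((f-\pi(f))^2\big)+2\,\mathrm{Var}_\pi(f).$$

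Applying (13) to $f-\pi(f)$, and then the Poincaré inequality, gives (2). ∎

**Proof of Theorem 2.** We use the same set $K$. In (3) the diffusion coefficient is Lipschitz and at least 1, and the drift is locally bounded, so there is a unique solution up to explosion. For large $|x|$ we have $x\cdot\nabla U(x)\ge U(x)-U(0)\ge0$. The generator applied to $1+|x|^2$ is therefore at most a multiple of $1+|x|^2$, and there is no explosion.

The generator is the locally uniformly elliptic operator $\frac12e^U\mathrm{div}(w^2e^{-U}\nabla\,\cdot\,)$. By the standard theory of such operators, $P^t(x,\cdot)$ has a density $p_t(x,\cdot)$ with respect to $\pi$ for every $x$ and $t>0$. Also $P^t$ is the symmetric semigroup of the Dirichlet form

$$\mathcal E(f)=\tfrac12\int w^2|\nabla f|^2d\pi ,$$

closed from the smooth compactly supported functions. Our entropy inequalities extend to its domain by Fatou's lemma.

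Let $\mu$ have a density $\rho$ with respect to $\pi$ which is bounded above and away from zero. Put $H(t)=H(\mu P^t|\pi)$, so that

$$H'(t)=-4\,\mathcal E\big(\sqrt{P^t\rho}\,\big). \tag{14}$$

Since $w\le w^2$, inequality (2) gives $H'\le-cH/\tau$. This proves the first assertion for such $\mu$. The general case follows by truncating the density and using the lower semicontinuity of relative entropy.

We next bound $H(\tau)$ independently of $\mu$. For a log-concave reference measure, the HWI inequality of Otto and Villani (2000) bounds relative entropy by the quadratic Wasserstein distance times the square root of the relative Fisher information. Since $K_n$ has diameter at most $2^{n+2}R$, applying it to $\mu_n$ gives

$$\pi(K_n)\,\mathrm{Ent}_{\mu_n}(f_n^2)\le2^{n+3}R\,\|f_n\|_2\,\|\nabla f_n\|_2 .$$

Suppose $\|f\|_2=1$. Then $\sum_n\|f_n\|_2^2=1$, and (11) gives $\sum_n4^n\|\nabla f_n\|_2^2\le C\mathcal E(f)+C/\tau$. By (12) and the Cauchy–Schwarz inequality, there is a universal $C_1$ with

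$$\mathrm{Ent}_\pi(f^2)\le C_1\sqrt D\,\Big(1+\sqrt{\tau\mathcal E(f)}\Big).$$

Together with (14), this shows that $(1/H)'\ge1/(C_1^2D\tau)$ for as long as $H\ge2C_1\sqrt D$. Since $H$ is non-increasing,

$$H(\tau)\le\max\big(2C_1\sqrt D,\ C_1^2D\big)\le CD .$$

Exponential decay after time $\tau$, and Pinsker's inequality, now give

$$\|\mu P^t-\pi\|\le\delta(t):=C\sqrt D\,e^{-ct/\tau}. \tag{15}$$

For $t\le\tau$ this is trivial once $C$ is large enough. By approximation in total variation, (15) holds for every $\mu$ with a density. Applying it to $\mu=P^s(x,\cdot)$ at time $t-s$, and letting $s\downarrow0$, we find $\|P^t(x,\cdot)-\pi\|\le\delta(t)$ for every $x$.

Finally, reversibility turns this into a minorization condition, by a familiar argument (Aldous and Fill, 2002, Chapter 4). The measure $P^{2t}(x,\cdot)$ has density at $y$ equal to

$$\int p_t(x,z)\,p_t(y,z)\,\pi(dz)\ \ge\ \Big(\int\min\big(p_t(x,z),p_t(y,z)\big)\,\pi(dz)\Big)^2\ \ge\ 1-4\delta(t).$$

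This is (4), after renaming the constants. ∎

**Proof of Theorem 3.** It suffices to verify (G) with $\tau=25\Lambda$. Take $\nu=\min(\mu,\pi)$, which has mass at least $1-\epsilon/4$. By Herbst's argument, $\mathrm{LS}(\Lambda)$ implies

$$\mu\big(h\ge\mu(h)+r\big)\le e^{-r^2/\Lambda} \tag{16}$$

for every 1-Lipschitz $h$ and $r>0$.

Fix a unit vector $u$. Let $m$ be the mean of $u\cdot x$ under $\mu$, and let $s^2$ be its variance under $\pi$. By (16),

$$\pi\big(|u\cdot x-m|\le2\sqrt\Lambda\big)\ge1-2e^{-4}-\tfrac1{16}\ge0.9 .$$

The density bound in (D) gives $s\le5\sqrt\Lambda$. As $u$ is arbitrary, $\sigma_1^2\le25\Lambda$.

By Chebyshev's inequality, the interval $[m-2\sqrt\Lambda,\,m+2\sqrt\Lambda]$ meets $[-2s,2s]$, so $|m|\le12\sqrt\Lambda$. For $r\ge24\sqrt\Lambda$, (16) now gives $\nu(|u\cdot x|>r)\le2e^{-r^2/(4\Lambda)}$. For smaller $r$, the bound required in (G) exceeds 1. ∎

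## 5. Examples.

### 5.1. Products of exponential distributions.

**Proof of Theorem 4.** Fix $k\le d$, and regard $\xi_i=1+x_i/\sigma_i$ as a function on $\mathbf R^d$.

(a) Let $L=\log(k/\epsilon)$ and $\ell=L-\log4$. Then

$$\pi\Big(\max_{i\le k}\xi_i\ge\ell\Big)=1-(1-4\epsilon/k)^k\ge2\epsilon .$$

The same event has $\mu$-probability at least $\epsilon$, so $\mu(\xi_i\ge\ell)\ge e^{-L}$ for some $i\le k$. Also $\mu(\xi_i\le1)\ge1/2\ge e^{-L}$. Applying (16) to $\pm x_i$, we obtain

$$\sigma_i(\ell-1)\le2\sqrt{\Lambda L}.$$

Since $L\ge\log100$, we have $\ell-1\ge2L/5$. Hence $\Lambda\ge\sigma_k^2L/25$, and we maximize over $k$.

(b) For $i\le k$, let

$$q_i=\frac{e^{4\xi_i}}{\sum_{j\le k}e^{4\xi_j}},\qquad f_i=\sqrt{q_i}.$$

Differentiating, $\sum_i|\nabla f_i|^2=4\sum_{j\le k}q_j(1-q_j)/\sigma_j^2\le4/\sigma_k^2$. By symmetry $\pi(q_i)=1/k$. Summing the assumed inequality over $i$ therefore gives

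$$\log k-\mathbf E_\pi\sum_iq_i\log(1/q_i)\ \le\ 4\pi(a)/\sigma_k^2. \tag{17}$$

Let $\xi_{(1)}\ge\dots\ge\xi_{(k)}$ be the ordered values of $\xi_1,\dots,\xi_k$. By Jensen's inequality,

$$\sum_iq_i\log(1/q_i)\le2\log\sum_i\sqrt{q_i}\le2\log\sum_ie^{-2(\xi_{(1)}-\xi_{(i)})}.$$

The spacings $\xi_{(j)}-\xi_{(j+1)}$ are independent exponential variables with rates $j$. So the $i$th term of the last sum has mean $\prod_{j<i}j/(j+2)=2/(i(i+1))$, and these means add up to at most 2. By Jensen's inequality again, the expectation in (17) is at most $\log4$. Thus

$$\sigma_k^2\log(k/4)\le4\pi(a).$$

Linearizing the assumed inequality about $f=1$ gives $2\,\mathrm{Var}_\pi(g)\le\int a|\nabla g|^2d\pi$ for bounded Lipschitz $g$. Taking for $g$ truncations of $x_1$, we get $2\sigma_1^2\le\pi(a)$. Therefore

$$\sigma_k^2\log(4k)\le4\pi(a)+\sigma_1^2\log16\le6\pi(a).$$

Maximizing over $k$ completes the proof. ∎

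**Remark.** This example also shows that the shape of the large set matters. Take all $\sigma_k=1$, and condition on the Euclidean ball of radius $2\sqrt d$. The event $\{x_1\ge\sqrt d\}$ still has probability at least $ce^{-\sqrt d}$, so by (16) the log-Sobolev constant is at least $c\sqrt d$ for large $d$. The set given by Theorem 1 has constant $O(\log d)$ for fixed $\epsilon$.

### 5.2. Isotropic targets and decaying spectra.

Fix $\epsilon$, and let $\pi$ have a positive $C^2$ log-concave density.

If $\pi$ is isotropic, then $\tau=\log(d/\epsilon)$. The diffusion (3) contracts relative entropy at a rate at least of order $1/\log d$, and converges from every starting point in time $O(\log^2d)$. No bound on the derivatives of $U$ is needed. By contrast, the unmodified Langevin diffusion need not contract relative entropy at any positive rate, since by (16) this would force Gaussian tails. Theorem 4 shows that the logarithm in the log-Sobolev constant is necessary. We do not know whether the second logarithm in the convergence time can be removed.

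If $\sigma_k^2\le1/\log(1+k)$ for all $k$, then $\tau$ is bounded independently of $d$. So are the constants in Theorem 1, even though $\mathrm{tr}\,\Sigma$ may be of order $d/\log d$.

If $\mathrm{tr}\,\Sigma\le1$, then $\sigma_k^2\le1/k$, and both $\tau$ and $\tau\log(2D)$ are bounded in terms of $\epsilon$ alone. Theorem 2 then gives a minorization condition on the whole state space, with a time and a constant which do not depend on the dimension.
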